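\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\scrZ}{\mathscr Z}
\newcommand{\scrK}{\mathscr K}
\newcommand{\1}{\mathbf 1}
\newcommand{\ep}{\epsilon}
\newcommand{\tht}{\theta}
\newcommand{\NExp}{\mathrm{Exp}^{-}}
\newcommand{\sample}{\underline X_n}
\newcommand{\convP}{\stackrel{P_0}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{Semiparametric posterior exponentiality\\
without a marginal rate condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleijn and Knapik gave six conditions for an exponential
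Bernstein--von~Mises limit of the posterior for a support boundary in the
presence of a nuisance parameter. The last and hardest is that the marginal
posterior already contracts at rate $n^{-1}$. We obtain the limit from a
prior mass condition and two local smoothness conditions. Neither the
marginal rate nor an entropy bound is assumed, posterior consistency of the
size of the jump is a conclusion, and the boundary parameter may be a
vector. Both smoothness conditions are sharp in their dependence on the prior
mass rate. One of the examples proving this shows that the original theorem
fails without an additional hypothesis. The proof rests on a necessary and
sufficient condition: the integrated likelihood must be locally
asymptotically exponential at a point drawn from the posterior. We apply the
results to regression with one-sided errors of unknown conditional density,
and to a scale model with Gaussian process priors whenever prior and truth
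have regularity above $1/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bernstein--von~Mises theorem identifies the limiting shape of a posterior,
and so tells us whether credible sets can be used as confidence sets. In
regular semiparametric problems the limit is normal. General theorems of this
kind are found in Bickel and Kleijn (2012) \cite{BK}, Castillo (2012)
\cite{C12}, Castillo and Rousseau (2015) \cite{CR} and Rosa (2026)
\cite{Rosa}.

If the parameter marks a jump at the edge of the support, the rate is
$n^{-1}$ and the limit is exponential. The parametric theory is due to
Ibragimov and Has'minskii (1981) \cite{IH} and Ghosal and Samanta (1995)
\cite{GS}, and for regression to Hirano and Porter (2003) \cite{HP} and
Chernozhukov and Hong (2004) \cite{CH}. The following special case of our
results shows how little is needed when the shape of the density is unknown.

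\begin{theorem}
\label{thm:intro}
Let $H$ be a class of positive probability densities on $[0,\infty)$ whose
logarithms have a common Lipschitz constant. Let $X_1,X_2,\ldots$ be i.i.d.\
with density $\eta_0(x-\tht_0)$, $\eta_0\in H$. Give $\tht$ a continuous,
positive prior density and, independently, give $\eta$ any prior with $\eta_0$
in its Kullback--Leibler support. Then the posterior law of
$n(X_{(1)}-\tht)$ converges in total variation, in probability, to the
exponential distribution with rate $\eta_0(0)$.
\end{theorem}

The general semiparametric problem was posed by Kleijn and Knapik (2013)
\cite{KK}. Their Theorem~3.1 concerns a scalar $\tht$ in a model that is
locally asymptotically exponential (LAE) for each fixed nuisance $\eta$. It
assumes a prior mass bound, an entropy bound, a domination condition, a
contiguity condition, a comparison of Hellinger distances and, as
condition~(vi), contraction of the marginal posterior at rate $n^{-1}$. They
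single out (vi) as the main difficulty. In their examples they verify it by a
likelihood ratio bound that is uniform in $\eta$, for monotone densities with
scores in a fixed ball.

The closest later work known to us is that of Bochkina, Rousseau, Salomond and
van der Molen Moris (2019) \cite{BRSM}. They announced sufficient conditions
for a scalar endpoint, together with an adaptive mixture prior for decreasing
densities, constructed so that the density is estimated consistently near the
endpoint. We know this work only from its announcements and do not claim to
cover that particular prior. Different irregular problems are treated by
Bochkina and Green (2014) \cite{BG}, where the truth lies on the boundary of
the parameter space, and by Rei\ss{} and Schmidt-Hieber (2020) \cite{RS}, where
the boundary is an unknown function.

Our main result, Theorem~\ref{thm:main}, keeps a prior mass condition at some
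rate $\rho_n$ and drops the other five conditions of \cite{KK}. In their place,
and in place of pointwise LAE, it asks for smoothness of the model on scales
set by $\rho_n$. For error densities whose logarithm has Lipschitz constant
$L_n$, the requirement is just
\[
  L_n\rho_n\to0 .
\]
The theorem holds for $\tht\in\RR^d$, and it does not presuppose that the
posterior estimates the density at the boundary consistently.
Proposition~\ref{prop:sharp} shows that its two smoothness conditions are
sharp. It also gives a model that satisfies all hypotheses of
\cite[Theorem~3.1]{KK} and violates the conclusion. Our hypotheses are thus
not implied by theirs, and no valid set of hypotheses could be.

The marginal rate becomes unnecessary because we expand the likelihood around
a draw $(\tht,\eta)$ from the posterior, instead of around $\tht_0$. Such an
expansion says that the posterior is approximately memoryless, which forces
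both its rate and its shape. Deriving a limit from an approximate
characterising identity is the idea of Stein's method, which \cite{Rosa} uses
for regular models.

Section~\ref{sec:examples} describes the models and states the two
applications. Section~\ref{sec:main} contains the main theorem, a rate-free
corollary and the sharpness result. The main theorem is proved in
Section~\ref{sec:ape}, and the remaining proofs are in
Section~\ref{sec:proofs}.

\subsection*{Notation and conventions}

The sample $\sample=(X_1,\ldots,X_n)$ is i.i.d.\ from $P_0$. We write $Pf$ for
$\int f\,dP$ and $\PP_n$ for the empirical measure. The prior is $\Pi$, the
posterior is $\Pi_n(\,\cdot\,|\sample)$, and $h=n(\tht-\tht_0)$. We denote by
$Q_n$ the joint law of $\sample\sim P_0^n$ and
$(\tht,\eta)\sim\Pi_n(\,\cdot\,|\sample)$. Thus $Q_n(B_n)\to0$ means that the
posterior mass of $B_n$ tends to zero in $P_0$-probability. The symbols $o_Q$
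and $O_Q$ refer to convergence to zero and asymptotic tightness under $Q_n$.
As in \cite{KK}, a prior on $\tht$ is \emph{thick} at $\tht_0$ if it has a
Lebesgue density that is continuous and positive at $\tht_0$, and
$\NExp_{\Delta,\gamma}$ is the law of $\Delta$ minus an exponential variable of
rate $\gamma$. Total variation distance is $\|\cdot\|$, positive and negative
parts are $x_+$ and $x_-$, and
\[
  \psi(x)=e^{|x|}-1-|x| .
\]
The power series of $\psi$ gives $x^2/2\le\psi(x)$,
$0\le e^x-1-x\le\psi(x)$, and $\psi(\lambda x)\ge\lambda^2\psi(x)$ for
$\lambda\ge1$. Densities, and the suprema that occur in our conditions, are
assumed to be jointly measurable in their arguments.

\section{Exponential limits and estimation of support boundaries}
\label{sec:examples}

The model consists of densities $p_{\tht,\eta}$ with respect to a
$\sigma$-finite measure, which also dominates $P_0$. Here $\tht$ lies in an
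open set $\Theta\subset\RR^d$ and $\eta$ in a measurable space $H$. The
support is described by two statistics of the observation, $Y\in\RR$ and
$Z\in\scrZ$, where $\scrZ$ is a compact subset of $\{1\}\times\RR^{d-1}$:
\[
  \{p_{\tht,\eta}>0\}=A_\tht=\{Y\ge\tht^TZ\}.
\]
Fix $\tht_0\in\Theta$ and put $U=Y-\tht_0^TZ$. We assume that, under
$P_{\tht,\eta}$ and given $Z=z$, the variable $U$ has a Lebesgue density
$g_{\tht,\eta}(u|z)$ that is positive exactly for $u\ge(\tht-\tht_0)^Tz$. The
case $d=1$, $Z=1$ is that of a support boundary point.

\begin{definition}
\label{df:jump}
The distribution $P_0$ \emph{has a jump at $\tht_0$} if $P_0(U<0)=0$ and the
measures $s^{-1}P_0(U\le s,\,Z\in\cdot\,)$ converge weakly, as $s\downarrow0$,
to a finite measure $\kappa$ on $\scrZ$ whose support spans $\RR^d$. We then
write $\gamma=\int z\,d\kappa(z)$.
\end{definition}

The likelihood is positive when $h$ lies in the random polyhedron
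\[
  D_n=\{h\in\RR^d: h^TZ_i\le nU_i,\ 1\le i\le n\}.
\]
Let $\Xi_n$ be the distribution with density $\xi_n$ proportional to
$e^{\gamma^Th}\1_{D_n}(h)$. It is well defined with probability tending to one,
by Lemma~\ref{lem:geometry}. The limit we seek is
\begin{equation}
\label{eq:bvm}
  \bigl\|\Pi_n(h\in\cdot\,|\sample)-\Xi_n\bigr\|\convP0 .
\end{equation}
If $d=1$, then $\Xi_n=\NExp_{\Delta_n,\gamma}$, where $\Delta_n=n\min_iU_i$ is
asymptotically exponential with rate $\gamma$. So (\ref{eq:bvm}) is the
assertion of \cite[Theorem~3.1]{KK}. It implies that
$\Pi_n(\tht\le\tht_0|\sample)=e^{-\gamma\Delta_n}+o_{P_0}(1)$ is asymptotically
uniform, so that posterior quantiles are asymptotically exact confidence
bounds.

\subsection{Semiparametric shifts and regression}
\label{sub:shift}

Let $X=(Y,Z)$, where $Z$ has a law $\nu$ on $\scrZ$ whose support spans
$\RR^d$. Given $Z=z$, let $Y-\tht^Tz$ have a density $\eta(\cdot|z)$ that is
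positive on $[0,\infty)$ and zero elsewhere. The posterior does not depend on
$\nu$. Let $L(\eta)$ be the supremum over $z$ of the Lipschitz constant of
$\log\eta(\cdot|z)$ on $[0,\infty)$, and put
\[
  \scrK(\rho)=\bigl\{\eta\in H:P_0\log(p_0/p_{\tht_0,\eta})\le\rho^2\bigr\}.
\]

\begin{theorem}
\label{thm:shift}
Let $P_0=P_{\tht_0,\eta_0}$ with $L(\eta_0)<\infty$, and let
$\Pi=\Pi_\Theta\times\Pi_H$ with $\Pi_\Theta$ thick at $\tht_0$. Assume one of
the following.
\begin{itemize}
\item[(a)] $L$ is bounded on $H$, and $\Pi_H(\scrK(\rho))>0$ for all $\rho>0$.
\item[(b)] There are $K>0$ and sequences $\rho_n\to0$, $C_n\to\infty$ and
$L_n$, with $n\rho_n^2\ge\log n$ and $L_n\rho_n\to0$, such that for large $n$,
\[
  \Pi_H(\scrK(\rho_n))\ge e^{-Kn\rho_n^2},\qquad
  \Pi_H\bigl(L(\eta)>L_n\bigr)\le e^{-C_nn\rho_n^2}.
\]
\end{itemize}
Then (\ref{eq:bvm}) holds with $\gamma=\int z\,\eta_0(0|z)\,d\nu(z)$.
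\end{theorem}

The error densities need not be monotone, and they may depend on the covariate
in any measurable way. With $d=1$, part~(a) is Theorem~\ref{thm:intro}, which
contains the shift example of \cite{KK}. After the transformation
$x\mapsto-\log x$ it also contains their scale example. The proof is in
Subsection~\ref{sub:pshift}.

\subsection{Semiparametric scaling}
\label{sub:scale}

For $\lambda>0$ and $w\in C[0,1]$, consider the density
\[
  p_{\lambda,w}(x)=\frac{e^{w(x/\lambda)}}{\lambda\int_0^1e^{w(s)}\,ds},
  \qquad 0<x\le\lambda .
\]
We give $w$ the Riemann--Liouville prior of regularity $\alpha$
\cite{vdVvZ,C08}. That is,
\begin{equation}
\label{eq:RL}
  w(x)=R^\alpha(x)+\sum_{j=0}^{k+1}N_jx^j,\qquad
  R^\alpha(x)=\int_0^x(x-s)^{\alpha-1/2}\,dB_s,
\end{equation}
where $k$ is the largest integer strictly below $\alpha$, $B$ is a Brownian
motion, and the $N_j$ are standard normal, all independent. This prior has
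full support in $C[0,1]$. Its paths are not differentiable if $\alpha\le1$.

\begin{theorem}
\label{thm:scale}
Let $P_0=P_{\lambda_0,w_0}$, where $w_0$ belongs to the H\"older space
$C^\beta[0,1]$ for some $\beta>1/2$. Let $w$ have the prior (\ref{eq:RL}) with
any $\alpha>1/2$, and let $\lambda$ have an independent prior that is thick at
$\lambda_0$. Then the posterior law of $n(\lambda-X_{(n)})$ converges in total
variation, in $P_0$-probability, to the exponential distribution with rate
$p_0(\lambda_0)$.
\end{theorem}

No relation between $\alpha$ and $\beta$ is required, so the nuisance rate may
be an arbitrarily small power of $n^{-1}$. The value $1/2$ is also the
exponent above which H\"older continuity of $w$ makes the parametric family
$\lambda\mapsto P_{\lambda,w}$ LAE. We make no claim about the posterior at or
below this value. The proof is in Subsection~\ref{sub:pscale}.

\section{General results}
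\label{sec:main}

Two quantities measure the smoothness of the model. The first is the
oscillation of the log-density near the true boundary,
\[
  \omega_{\tht,\eta}(\delta)=\sup\Bigl\{
  \log\frac{g_{\tht,\eta}(u|z)}{g_{\tht,\eta}(u'|z)}:\
  z\in\scrZ,\ \ u,u'\in[-\delta,\delta],\ \ u\wedge u'\ge(\tht-\tht_0)^Tz
  \Bigr\},
\]
with $\sup\emptyset=0$. The second is the log-likelihood ratio on the common
support,
\[
  \ell_{\tht,\eta,s}=\1_{A_\tht\cap A_{\tht+s}}
  \log\frac{p_{\tht+s,\eta}}{p_{\tht,\eta}} .
\]
Both are set to zero if a parameter involved lies outside $\Theta$.

\begin{theorem}[Irregular Bernstein--von~Mises theorem from prior mass]
\label{thm:main}
Let $P_0$ have a jump at $\tht_0$, and let $\Pi=\Pi_\Theta\times\Pi_H$ with
$\Pi_\Theta$ thick at $\tht_0$. Suppose that there is a sequence $\rho_n\to0$,
$n\rho_n^2\to\infty$, such that
\begin{itemize}
\item[(i)] for some $K>0$ and all large $n$,
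\[
  \Pi\bigl((\tht,\eta):P_0\log(p_0/p_{\tht,\eta})\le K\rho_n^2\bigr)
  \ge e^{-Kn\rho_n^2},
\]
\end{itemize}
and, for every $t\in\RR^d$ and $M>0$,
\begin{itemize}
\item[(ii)] $\omega_{\tht+t/n,\eta}(M\rho_n^2)=o_Q(1)$,
\item[(iii)] $P_{\tht,\eta}\,\psi\bigl(Mn\rho_n^2\,\ell_{\tht,\eta,t/n}\bigr)
=o_Q(\rho_n^2)$.
\end{itemize}
Then (\ref{eq:bvm}) holds. The product prior may be replaced by any prior that
has a density $\pi(\tht,\eta)$ with respect to the product of Lebesgue measure
and a $\sigma$-finite measure on $H$, provided that for every $t$,
\begin{equation}
\label{eq:priorratio}
  \pi(\tht+t/n,\eta)/\pi(\tht,\eta)=1+o_Q(1).
\end{equation}
\end{theorem}

Condition~(i) is the usual prior mass condition, without the second moment
requirement. It follows from condition~(i) of \cite[Theorem~3.1]{KK} if
$n\rho_n^2\ge\log n$, by restricting $\tht$ to $[\tht_0-1/n,\tht_0]$.

Conditions (ii) and (iii) concern non-random functions of $(\tht,\eta)$, and
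can be checked from the prior alone. By Lemma~\ref{lem:transfer}, it is enough
that they hold uniformly outside sets of prior mass at most
$e^{-C_nn\rho_n^2}$, with $C_n\to\infty$. Condition~(ii) asks that model
densities be nearly constant across a boundary window of width $\rho_n^2$. It
does not ask that they be close to $p_0$ there. Condition~(iii) holds whenever
\begin{equation}
\label{eq:suffiii}
  \|\ell_{\tht,\eta,t/n}\|_\infty=o_Q\bigl(1/(n\rho_n)\bigr),
\end{equation}
because the argument of $\psi$ is then uniformly $o_Q(\rho_n)$. It also allows
unbounded scores, as in the next result, where no rate appears.

\begin{corollary}[Rate-free version]
\label{cor:ratefree}
Let $P_0$ have a jump at $\tht_0$ and lie in the Kullback--Leibler support of
$\Pi=\Pi_\Theta\times\Pi_H$, with $\Pi_\Theta$ thick at $\tht_0$. Suppose that
$\sup_{\tht,\eta}\omega_{\tht,\eta}(\delta)\to0$ as $\delta\downarrow0$.
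Suppose also that, for some $c,\ep>0$ and functions $m_{\tht,\eta}$,
\[
  |\ell_{\tht,\eta,s}|\le|s|\,m_{\tht,\eta}\quad(|s|\le\ep),\qquad
  \sup_{\tht,\eta}P_{\tht,\eta}\,e^{c\,m_{\tht,\eta}}<\infty .
\]
Then (\ref{eq:bvm}) holds.
\end{corollary}

\begin{proof}
Condition~(i) holds for every fixed $\rho$ in place of $\rho_n$, and hence for
$\rho_n\to0$ slowly enough. Condition~(ii) is immediate. For large $n$ the left
side of (iii) is at most
$(M\rho_n^2|t|/c)^2P_{\tht,\eta}\psi(c\,m_{\tht,\eta})=O(\rho_n^4)$.
\end{proof}

The last hypothesis is a two-sided, uniform version of the log-Lipschitz
condition of \cite[Lemma~4.2]{KK}. There it serves to verify domination and
contiguity. Here, together with the bound on $\omega$, it also disposes of the
entropy, Hellinger and marginal rate conditions.

Neither (ii) nor (iii) can be imposed at a smaller scale than $\rho_n$.

\begin{proposition}[Sharpness]
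\label{prop:sharp}
Let $\rho_n=n^{-\sigma}$ with $0<\sigma<1/2$. There are two models with $d=1$,
each with a product prior that is thick at $\tht_0$ and a truth in the model
that has a jump with $\gamma=1$, such that (i) holds and
\[
  \bigl\|\Pi_n(h\in\cdot\,|\sample)-\NExp_{\Delta_n,2}\bigr\|\convP0 .
\]
In the first model (iii) holds, and (ii) holds with $\rho_n$ replaced by any
$\rho_n'=o(\rho_n)$. In the second model (ii) holds, and (iii) holds with
$\rho_n$ replaced by any $\rho_n'=o(\rho_n)$. The first model satisfies all
hypotheses of \cite[Theorem~3.1]{KK}.
\end{proposition}

In both models the shortest $95\%$ credible interval has limiting coverage
$1-\sqrt{0.05}\approx0.78$. The step in \cite{KK} that fails is the proof of
their Theorem~4.2. It discards additive $o_{P_0}(1)$ terms from integrated
likelihoods that may themselves tend to zero. Their two example theorems are
nevertheless true, as they follow from Theorem~\ref{thm:shift}.

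\section{Asymptotic exponentiality of the posterior}
\label{sec:ape}

The proof of Theorem~\ref{thm:main} has three parts.
Subsection~\ref{sub:mass} extracts what is needed from the prior mass
condition. Subsection~\ref{sub:lae} expands the likelihood at a posterior
draw. Subsection~\ref{sub:memory} shows that an expansion of this kind is
equivalent to (\ref{eq:bvm}).

\subsection{Consequences of prior mass}
\label{sub:mass}

The first lemma is known. It is the argument of Schwartz \cite{Schwartz}, in
the spirit of the remote contiguity of Kleijn \cite{K21}, with the lower bound
for the posterior denominator from \cite[Chapter~6]{GvdV}. We include the
proof because the sets may depend on the data and the parameter jointly.

\begin{lemma}
\label{lem:transfer}
Assume (i). Let $B_n$ be measurable sets of triples $(\sample,\tht,\eta)$ with
$\int P^n_{\tht,\eta}(B_n)\,d\Pi(\tht,\eta)\le e^{-C_nn\rho_n^2}$, where
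$C_n\to\infty$. Then $Q_n(B_n)\to0$.
\end{lemma}

\begin{proof}
Let $E_n=\int\prod_i(p_{\tht,\eta}/p_0)(X_i)\,d\Pi$. Define $\tilde E_n$ in the
same way, with $\Pi$ conditioned on the set in (i), so that
$E_n\ge e^{-Kn\rho_n^2}\tilde E_n$. Jensen's inequality gives
$-P_0^n\log\tilde E_n\le Kn\rho_n^2$, and
$P_0^n(\log\tilde E_n)_+\le P_0^n\tilde E_n\le1$. Hence
$P_0^n(\log\tilde E_n)_-\le Kn\rho_n^2+1$. By Markov's inequality,
$P_0^n(E_n<e^{-C_nn\rho_n^2/2})\to0$. Fubini's theorem now yields
\[
  Q_n(B_n)\le o(1)+e^{C_nn\rho_n^2/2}\int P^n_{\tht,\eta}(B_n)\,d\Pi\to0 .
  \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:functionals}
Assume (i). Let $\Phi_n$ be a non-random family of at most $e^{n\rho_n^2}$
measurable functions with values in $[0,1]$. Then
\[
  \max_{\phi\in\Phi_n}\bigl|\sqrt{P_{\tht,\eta}\phi}-\sqrt{P_0\phi}\bigr|
  =O_Q(\rho_n).
\]
\end{lemma}

\begin{proof}
By \cite[Theorem~1]{Hoeffding}, $P^n(\PP_n\phi\ge a)\le e^{-nI}$ for
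$a\ge P\phi$, where $I$ is the Kullback--Leibler divergence between Bernoulli
laws with means $a$ and $P\phi$. The same holds for the lower tail. As
$I\ge(\sqrt a-\sqrt{P\phi})^2$, every $P$ and every $M_n\to\infty$ satisfy
\[
  P^n\Bigl(\max_{\phi\in\Phi_n}\bigl|\sqrt{\PP_n\phi}-\sqrt{P\phi}\bigr|
  >M_n\rho_n\Bigr)\le2e^{-(M_n^2-1)n\rho_n^2}.
\]
Use this for $P=P_0$ directly, and for $P=P_{\tht,\eta}$ through
Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Local asymptotic exponentiality at a posterior draw}
\label{sub:lae}

We need the following description of the far part of $D_n$. It is proved in
Subsection~\ref{sub:pgeometry}.

\begin{lemma}
\label{lem:geometry}
Let $P_0$ have a jump at $\tht_0$. There are constants $a,c>0$, relatively open
sets $V_1,\ldots,V_J\subset\scrZ$ with $\kappa(V_j)>0$, and random variables
$R_n=O_{P_0}(1)$ with the following property. Every $h\in D_n$ with $|h|>R_n$
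satisfies $\gamma^Th\le-c|h|$ and, for some $j$, $h^Tz\le-a|h|$ for all
$z\in V_j$.
\end{lemma}

\begin{theorem}[LAE at a posterior draw]
\label{thm:lae}
Let $P_0$ have a jump at $\tht_0$ and assume (i)--(iii). Then
$\tht-\tht_0=O_Q(\rho_n^2)$ and, for every $t\in\RR^d$,
\[
  \prod_{i=1}^n\frac{p_{\tht+t/n,\eta}}{p_{\tht,\eta}}(X_i)
  =\exp\bigl(\gamma^Tt+o_Q(1)\bigr)\,\1_{D_n}(h+t).
\]
\end{theorem}

\begin{proof}
Fix $t$, and write $\tht'=\tht+t/n$, $v=\tht-\tht_0$ and
$\ell=\ell_{\tht,\eta,t/n}$. By a diagonal argument we can choose
$M_n\to\infty$ so slowly that $\delta_n=M_n\rho_n^2\to0$ and
\begin{equation}
\label{eq:diag}
  \omega_{\tht,\eta}(\delta_n)+\omega_{\tht',\eta}(\delta_n)=o_Q(1),\qquad
  P_{\tht,\eta}\psi(n\delta_n\ell)=o_Q(\rho_n^2).
\end{equation}

\emph{Step 1: the size of the jump.}
Let $W_n=\{\delta_n/2<U\le\delta_n\}$, and define measures on $\scrZ$ by
$\kappa_{\tht,\eta}=(2/\delta_n)P_{\tht,\eta}(W_n\cap\{Z\in\cdot\,\})$. For
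continuous $\phi\ge0$, Definition~\ref{df:jump} gives
$(2/\delta_n)P_0(\phi(Z)\1_{W_n})\to\kappa\phi$. Since $\rho_n^2=o(\delta_n)$,
Lemma~\ref{lem:functionals} implies
\begin{equation}
\label{eq:kappa}
  \kappa_{\tht,\eta}\,\phi=\kappa\phi+o_Q(1).
\end{equation}
Let $I(z)\subset[-\delta_n,\delta_n]\cap[v^Tz,\infty)$ be intervals with
measurable endpoints, such that $v^Tz\le\delta_n/2$ whenever $I(z)$ is not
empty. Comparing $g_{\tht,\eta}(\cdot|z)$ on $I(z)$ with its average over
$(\delta_n/2,\delta_n]$, we obtain
\begin{equation}
\label{eq:flat}
  e^{-\omega_{\tht,\eta}(\delta_n)}\int|I(z)|\,d\kappa_{\tht,\eta}
  \le P_{\tht,\eta}\bigl(U\in I(Z)\bigr)
  \le e^{\omega_{\tht,\eta}(\delta_n)}\int|I(z)|\,d\kappa_{\tht,\eta}.
\end{equation}

\emph{Step 2: a preliminary rate.}
We have $nv\in D_n$ almost surely. If $n|v|>R_n$, choose $j$ as in
Lemma~\ref{lem:geometry}. Apply (\ref{eq:flat}) with
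$I(z)=[-(a|v|\wedge\delta_n),0)$ for $z\in V_j$, and $I(z)$ empty otherwise.
This gives
\[
  (a|v|\wedge\delta_n)\,\min_j\kappa_{\tht,\eta}(V_j)
  \le e^{\omega_{\tht,\eta}(\delta_n)}P_{\tht,\eta}(U<0).
\]
The right side is $O_Q(\rho_n^2)$ by Lemma~\ref{lem:functionals}, because
$P_0(U<0)=0$. With probability tending to one, the minimum on the left exceeds
a positive constant. To see this, apply (\ref{eq:kappa}) to continuous
$0\le\phi\le\1_{V_j}$ with $\kappa\phi>0$. As $\delta_n/\rho_n^2\to\infty$ and
$R_n/n=o_Q(\rho_n^2)$, we conclude that $v=O_Q(\rho_n^2)$.

From now on we may therefore assume that $\tht'\in\Theta$, and that $|v^Tz|$
and $|(v+t/n)^Tz|$ are at most $\delta_n/2$ for all $z\in\scrZ$. In particular
$W_n\subset A$, where $A=A_\tht\cap A_{\tht'}$.

\emph{Step 3: the mean of $\ell$.}
By (\ref{eq:diag}),
\begin{equation}
\label{eq:psismall}
  P_{\tht,\eta}\psi(\ell)\le(n\delta_n)^{-2}P_{\tht,\eta}\psi(n\delta_n\ell)
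  =o_Q(1/n).
\end{equation}
Use $|e^\ell-1|\le|\ell|+\psi(\ell)$, the Cauchy--Schwarz inequality and
$P_{\tht,\eta}(W_n)=O_Q(\delta_n)$. For bounded $\phi$ they give
\[
  |\kappa_{\tht',\eta}\phi-\kappa_{\tht,\eta}\phi|
  \le\frac{2\|\phi\|_\infty}{\delta_n}
  \Bigl(\sqrt{2P_{\tht,\eta}(W_n)\,P_{\tht,\eta}\psi(\ell)}
  +P_{\tht,\eta}\psi(\ell)\Bigr)=o_Q(1).
\]
So (\ref{eq:kappa}) holds for $\tht'$ as well. Apply (\ref{eq:flat}) at $\tht$
with $I(z)=[v^Tz,(v+t/n)^Tz)$, and at $\tht'$ with $I(z)=[(v+t/n)^Tz,v^Tz)$.
We find
\[
  nP_{\tht,\eta}(A^c)=\int(t^Tz)_+\,d\kappa+o_Q(1),\qquad
  nP_{\tht',\eta}(A^c)=\int(t^Tz)_-\,d\kappa+o_Q(1).
\]
Now $P_{\tht,\eta}(e^\ell-1)=P_{\tht,\eta}(A^c)-P_{\tht',\eta}(A^c)$. By
(\ref{eq:psismall}), it follows that $nP_{\tht,\eta}\ell=\gamma^Tt+o_Q(1)$.

\emph{Step 4: the fluctuation of $\ell$.}
Fix $\ep>0$. Let $B_n$ be the set on which
$P_{\tht,\eta}\psi(n\delta_n\ell)\le\rho_n^2$ and
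$n|(\PP_n-P_{\tht,\eta})\ell|>\ep$. For any $f$ with $P\psi(f)<\infty$ we have
$\log Pe^{\pm(f-Pf)}\le P\psi(f)$. Taking $f=n\delta_n\ell$, Chernoff's bound
gives, for all $(\tht,\eta)$,
\[
  P^n_{\tht,\eta}(B_n)\le2\exp(-\ep n\delta_n+n\rho_n^2)
  =2\exp\bigl(-(\ep M_n-1)n\rho_n^2\bigr).
\]
Hence $Q_n(B_n)\to0$ by Lemma~\ref{lem:transfer}. With (\ref{eq:diag}) and
Step~3, this shows that $n\PP_n\ell=\gamma^Tt+o_Q(1)$. The likelihood ratio
equals $\exp(n\PP_n\ell)$ if $h+t\in D_n$, and is zero otherwise.
\end{proof}

\subsection{Memorylessness and the marginal posterior}
\label{sub:memory}

Let $f_n$ be the marginal posterior density of $h$, which vanishes outside
$D_n$. For a product prior it is the integrated likelihood times the prior
density, up to a constant. Define
\[
  \ep_n(t)=\int\bigl(e^{\gamma^Tt}f_n(h)\1_{D_n}(h+t)-f_n(h+t)\bigr)_+\,dh .
\]
The next theorem replaces \cite[Theorem~4.3]{KK}, which combines an expansion
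at $\tht_0$ with the marginal rate condition.

\begin{theorem}[Characterisation of posterior exponentiality]
\label{thm:iff}
Let $P_0$ have a jump at $\tht_0$, and let $\Pi$ be any prior under which
$\tht$ has a Lebesgue density and the posterior is well defined. The following
are equivalent.
\begin{itemize}
\item[(a)] The limit (\ref{eq:bvm}) holds.
\item[(b)] For every $t$,
$f_n(h+t)/f_n(h)=e^{\gamma^Tt}\1_{D_n}(h+t)+o_Q(1)$.
\item[(c)] For every $t$, $\ep_n(t)\convP0$.
\end{itemize}
\end{theorem}

\begin{proof}
For $h\in D_n$ and all $t$,
\begin{equation}
\label{eq:memory}
  \xi_n(h+t)=e^{\gamma^Tt}\xi_n(h)\1_{D_n}(h+t).
\end{equation}
So the posterior expectation of the absolute error in (b) is at most
$(1+e^{\gamma^Tt})\int|f_n-\xi_n|$, and (a) implies (b). Next, $\ep_n(t)$ is
the posterior expectation of the negative part of that error, which is bounded
by $e^{\gamma^Tt}$. So (b) implies (c). Assume (c).

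\emph{Tightness.}
The cone $D=\{h:h^Tz\le0\text{ for all }z\in\scrZ\}$ has $(-1,0,\ldots,0)$ as
an interior point. Hence $D_*=\{h\in D:|h|\le1\}$ contains a closed cube with
sides parallel to the axes, of length $s>0$, and every translate of $D_*$ meets
the lattice $s\mathbb Z^d$. With $c$ from Lemma~\ref{lem:geometry}, let
\[
  T=\{t\in s\mathbb Z^d:\ |t|\le r+1,\ \gamma^Tt\ge cr-|\gamma|\}.
\]
Since $\#T=O(r^d)$, we can fix $r$ so large that
$\sum_{t\in T}e^{-\gamma^Tt}\le1/2$.

Let $h\in D_n$ with $|h|>r\vee R_n$, and choose a lattice point $t$ in
$-rh/|h|+D_*$. Then $t\in T$ by Lemma~\ref{lem:geometry}. Moreover
$h+t\in D_n$, because $D_n$ is convex, contains $0$ and satisfies
$D_n+D\subset D_n$. Put $G_n(m)=\int_{|h|>m}f_n$. For $m\ge r\vee R_n$ we get
\begin{align*}
  G_n(m)&\le\sum_{t\in T}\int_{|h|>m}f_n(h)\1_{D_n}(h+t)\,dh
  \le\sum_{t\in T}e^{-\gamma^Tt}\bigl(G_n(m-r-1)+\ep_n(t)\bigr)\\
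  &\le\tfrac12G_n(m-r-1)+\tfrac12\max_{t\in T}\ep_n(t).
\end{align*}
By iteration, for every integer $j\ge1$,
\begin{equation}
\label{eq:tight}
  G_n\bigl((r\vee R_n)+j(r+1)\bigr)\le2^{-j}+\max_{t\in T}\ep_n(t).
\end{equation}
For the limit we use $D_*\subset D_n$. With $b=\int_{D_*}e^{\gamma^Th}dh>0$,
Lemma~\ref{lem:geometry} gives, for $m\ge R_n$,
\begin{equation}
\label{eq:tightxi}
  \xi_n(h)\le b^{-1}e^{\gamma^Th},\qquad
  \Xi_n(|h|>m)\le b^{-1}\int_{|h|>m}e^{-c|h|}\,dh .
\end{equation}

\emph{Shape.}
We compare the two densities at pairs of points, as in the classical proof
\cite[Theorem~10.1]{vdV} and in \cite{KK}. Start from
\[
  f_n(h)-\xi_n(h)=\int\bigl(f_n(h)\xi_n(h')-f_n(h')\xi_n(h)\bigr)\,dh' .
\]
Take positive parts and integrate over $h\in D_n$. On $\{|h|\le m,|h'|\le m\}$
substitute $h'=h+t$ and use (\ref{eq:memory}). For $m\ge R_n$ this yields
\[
  \int(f_n-\xi_n)_+\le G_n(m)+\Xi_n(|h|>m)
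  +b^{-1}e^{|\gamma|m}\int_{|t|\le2m}\ep_n(t)\,dt .
\]
For fixed $m$ the last term tends to zero in $P_0$-mean, by (c), the bound
$\ep_n(t)\le e^{\gamma^Tt}$ and dominated convergence. By (\ref{eq:tight}),
(\ref{eq:tightxi}) and $R_n=O_{P_0}(1)$, the other two terms vanish in
probability as first $n\to\infty$ and then $m\to\infty$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:lae}, $\tht-\tht_0=o_Q(1)$, so (\ref{eq:priorratio}) holds
for a product prior that is thick at $\tht_0$. Let $\Lambda_n(t)$ be the ratio
of the joint posterior densities at $(\tht+t/n,\eta)$ and at $(\tht,\eta)$.
Theorem~\ref{thm:lae} and (\ref{eq:priorratio}) give
$\Lambda_n(t)=e^{\gamma^Tt}\1_{D_n}(h+t)+o_Q(1)$. Moving the positive part
inside the integral over $\eta$, we obtain
\[
  P_0^n\ep_n(t)\le
  \int\bigl(e^{\gamma^Tt}\1_{D_n}(h+t)-\Lambda_n(t)\bigr)_+\,dQ_n\to0,
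\]
as the integrand is bounded. Theorem~\ref{thm:iff} now applies.
\end{proof}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:geometry}}
\label{sub:pgeometry}

Define $c$ by $2c=\min_{|v|=1}\int|v^Tz|\,d\kappa$. It is positive because the
support of $\kappa$ spans $\RR^d$. Let $v$ be a unit vector. If
$\gamma^Tv\ge-c$, then $v^Tz>0$ for some $z$ in the support of $\kappa$, since
otherwise $\gamma^Tv\le-2c$. If $\gamma^Tv\le-c$, then $v^Tz<0$ for some $z$ in
the support. These strict inequalities persist near $(v,z)$. By compactness
there are $a>0$ and finitely many relatively open sets $V_j$ of positive
$\kappa$-measure such that every unit vector of the first kind has $v^Tz\ge a$
on some $V_j$, and every unit vector of the second kind has $v^Tz\le-a$ on some
$V_j$.

Put $R_n=a^{-1}\max_j\min\{nU_i:Z_i\in V_j\}$, with $\min\emptyset=\infty$. By
the portmanteau theorem,
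$\liminf_n nP_0(U\le x/n,\,Z\in V_j)\ge x\kappa(V_j)$. Hence
\[
  \limsup_nP_0^n(aR_n>x)\le\sum_je^{-x\kappa(V_j)},
\]
and $R_n=O_{P_0}(1)$. If $h\in D_n$ and $h/|h|$ is of the first kind, then for
some $j$ we have $a|h|\le h^TZ_i\le nU_i$ whenever $Z_i\in V_j$, so that
$|h|\le R_n$. For $|h|>R_n$ the direction $h/|h|$ is therefore of the second
kind. \qed

\subsection{Proof of Theorem~\ref{thm:shift}}
\label{sub:pshift}

Case (a) reduces to (b), with $L_n$ constant and $\rho_n\to0$ slowly. We check
the conditions of Theorem~\ref{thm:main} in case (b). Write
$\bar z=\max_{z\in\scrZ}|z|$.

Since $\eta_0(\cdot|z)$ integrates to one, $\eta_0(0|z)\le L(\eta_0)$. By
dominated convergence, $P_0$ has a jump with
$d\kappa=\eta_0(0|z)\,d\nu$.

Let $\eta\in\scrK(\rho_n)$ with $L(\eta)\le L_n$. Let $\tht-\tht_0$ lie in the
cone $D$ from the proof of Theorem~\ref{thm:iff}, with
$|\tht-\tht_0|\le\rho_n^3$. Then $A_{\tht_0}\subset A_\tht$, and
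\[
  P_0\log(p_0/p_{\tht,\eta})\le\rho_n^2+\bar zL_n\rho_n^3\le2\rho_n^2
\]
for large $n$. These pairs have prior mass at least a constant times
$\rho_n^{3d}e^{-Kn\rho_n^2}$. As $n\rho_n^2\ge\log n$, condition (i) follows.

By Lemma~\ref{lem:transfer}, $Q_n(L(\eta)>L_n)\to0$. If $L(\eta)\le L_n$, then
for all $\tht$,
\[
  \omega_{\tht,\eta}(M\rho_n^2)\le2ML_n\rho_n^2,\qquad
  \|\ell_{\tht,\eta,t/n}\|_\infty\le\bar z|t|L_n/n .
\]
Since $L_n\rho_n\to0$, this gives (ii) and (\ref{eq:suffiii}). \qed

\subsection{Proof of Theorem~\ref{thm:scale}}
\label{sub:pscale}

By rescaling and normalising, assume $\lambda_0=1$ and $p_0=e^{w_0}$. Put
$\tht=-\log\lambda$, $Y=-\log X$ and $Z=1$. Then $P_0$ has a jump at
$\tht_0=0$, with $\gamma=p_0(1)$. Decreasing $\beta$ if necessary, assume that
$1/2<\beta<\alpha\wedge1$ and that $\alpha-\beta-1/2$ is not an integer. Let
$\rho_n=n^{-\beta/(2\alpha+1)}$.

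\emph{Prior mass.}
For such $\alpha$ and $\beta$, Castillo \cite[Lemma~2, Theorems~3
and~4]{C08} shows that there is a $K$ with
\[
  \Pi\bigl(\|w-w_0\|_\infty\le K\rho_n\bigr)\ge e^{-Kn\rho_n^2}
\]
for large $n$. For $w$ in this set and $1\le\lambda\le1+1/n$, the function
$f=w(\cdot/\lambda)-w_0$ is uniformly $O(\rho_n)$ on $[0,1]$. Therefore
\[
  P_0\log(p_0/p_{\lambda,w})=\log\bigl(P_0e^f+O(1/n)\bigr)-P_0f=O(\rho_n^2).
\]
This proves (i), a condition that does not depend on the parametrisation.

\emph{Uniform consistency.}
Extend $w$ to $[0,\infty)$ by (\ref{eq:RL}), which does not affect the
likelihood. As $\beta>1/2$, we can choose $\alpha'\in(k,\alpha)$ such that
$\sqrt n\,\rho_n^{1+2\alpha'}\to0$. Then choose $\delta_n=1/J_n$, with $J_n$
an integer, such that
\[
  \rho_n^2/\delta_n\to0,\qquad \sqrt n\,\rho_n\delta_n^{\alpha'}\to0 .
\]
The process $R^\alpha$ is a multiple of the fractional integral of $B$ of order
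$\alpha-1/2$, so its paths lie in $C^{\alpha'}[0,3]$. By Fernique's theorem,
the norm of $w$ in this space has a sub-Gaussian prior tail, as do the $N_j$.
Lemma~\ref{lem:transfer} gives
\begin{equation}
\label{eq:holder}
  \|w\|_{C^{\alpha'}[0,3]}+\sum_j|N_j|=O_Q(\sqrt n\,\rho_n).
\end{equation}
For $x\ge0$ let $r(x)=w(x/\lambda)-\log(\lambda\int_0^1e^w)$, so that
$p_{\lambda,w}=e^r$ on $(0,\lambda]$. We claim that
\begin{equation}
\label{eq:supcons}
  \sup_{0\le x\le1+\delta_n}|r(x)-w_0(x\wedge1)|=o_Q(1).
\end{equation}
With probability tending to one, $\lambda\ge X_{(n)}\ge1-\delta_n\ge1/2$. By
(\ref{eq:holder}) and Taylor's theorem, there are polynomials $q_j$ of degree
at most $k$, for $0\le j\le J_n-2$, such that
\begin{equation}
\label{eq:taylor}
  \max_j\sup_{0\le s\le3}\bigl|r((j+s)\delta_n)-w_0(j\delta_n)-q_j(s)\bigr|
  =O_Q\bigl(\sqrt n\,\rho_n\delta_n^{\alpha'}\bigr)=o_Q(1).
\end{equation}
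Apply Lemma~\ref{lem:functionals} to the functions
\[
  \phi_{ij}(x)=(x/\delta_n-j)^i\,\1\{j\delta_n<x\le(j+1)\delta_n\},
  \qquad 0\le i\le k,\quad 0\le j\le J_n-2 .
\]
Their number is polynomial in $n$, and they vanish outside $(0,\lambda]$.
Uniformly in $i$ and $j$,
$P_0\phi_{ij}=(1+o(1))\,\delta_ne^{w_0(j\delta_n)}/(i+1)$, which is of larger
order than $\rho_n^2$. Hence $P_{\lambda,w}\phi_{ij}/P_0\phi_{ij}=1+o_Q(1)$
uniformly, and (\ref{eq:taylor}) gives
\[
  \max_{i,j}\Bigl|\int_0^1s^ie^{q_j(s)}\,ds-\int_0^1s^i\,ds\Bigr|=o_Q(1).
\]
As a function of the coefficients of $q$, the vector
$(\int_0^1s^ie^{q(s)}ds)_{i\le k}$ is the gradient of $\int_0^1e^q$, whose
Hessian is positive definite everywhere. This map is therefore injective and
open, and has a continuous inverse. So the coefficients of $q_j$ are $o_Q(1)$
uniformly in $j$, and (\ref{eq:supcons}) follows from (\ref{eq:taylor}).

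Lemma~\ref{lem:functionals} also gives $P_{\lambda,w}(X>1)=O_Q(\rho_n^2)$. By
(\ref{eq:supcons}), $(\lambda-1)_+\wedge\delta_n=O_Q(\rho_n^2)$. Together with
$\lambda\ge X_{(n)}$, this shows that $\lambda-1=O_Q(\rho_n^2)$.

\emph{Change of nuisance parameter.}
Following the practice of \cite{C12,CR} in regular models, we move the nuisance
along with the parameter of interest. Take $\eta(x)=\lambda^\alpha
w(x/\lambda)$ as the new nuisance. It is specified by
\[
  \tilde R=\lambda^\alpha R^\alpha(\cdot/\lambda),\qquad
  \tilde N_j=\lambda^{\alpha-j}N_j .
\]
By self-similarity, $\tilde R$ has the law of $R^\alpha$ and is independent of
$(\tht,\tilde N)$. The latter has density
\[
  \pi_\Theta(\tht)\prod_je^{(\alpha-j)\tht}
  \varphi\bigl(e^{(\alpha-j)\tht}\tilde N_j\bigr),
\]
where $\varphi$ is the standard normal density and $\pi_\Theta$ is the prior
density of $\tht$. Replacing $\tht$ by $\tht+t/n$ changes the logarithm of the
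product by $O((1+\sum_jN_j^2)/n)$. This is $O_Q(\rho_n^2)$ by
(\ref{eq:holder}). Since $\tht=o_Q(1)$, we obtain (\ref{eq:priorratio}).

In the new parametrisation, $p_{\tht,\eta}$ is proportional to
$\exp(e^{\alpha\tht}\eta(x))$ on $(0,e^{-\tht}]$. Consequently
\[
  p_{\tht+t/n,\eta}(x)\propto\exp\bigl(e^{\alpha t/n}r(x)\bigr)\,
  \1\{0<x\le\lambda e^{-t/n}\}.
\]
With probability tending to one, $\lambda$ and $\lambda e^{-t/n}$ are below
$1+\delta_n$, and $r$ is bounded on $[0,1+\delta_n]$ by a constant, by
(\ref{eq:supcons}). The integral of the right side is then $1+O_Q(1/n)$, and
$\|\ell_{\tht,\eta,t/n}\|_\infty=O_Q(1/n)$. So (\ref{eq:suffiii}) holds. On its
support, $g_{\tht+t/n,\eta}(u)$ is proportional to
$\exp(-u+e^{\alpha t/n}r(e^{-u}))$. By (\ref{eq:supcons}) the exponent is
$w_0(1)+o_Q(1)$ uniformly for $|u|\le M\rho_n^2$, which gives (ii).

By Theorem~\ref{thm:main}, the posterior of $E=n\log(\lambda/X_{(n)})$ converges
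in total variation to the exponential law with rate $p_0(1)$. Finally,
$n(\lambda-X_{(n)})=nX_{(n)}(e^{E/n}-1)$. This change of variable tends to the
identity, together with its derivative, uniformly on bounded sets. By
Scheff\'e's lemma the limit is unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

In both models $\Theta=(-1,1)$ carries the uniform prior, $H=[0,1]$, and
$(\tht_0,\eta_0)=(0,0)$. The nuisance prior is
\[
  \Pi_H([0,x])=\exp(1-x^{-b}),\qquad b=(1-2\sigma)/\sigma,
\]
so that $\rho_n^{-b}=n\rho_n^2$. In both models we shall have
\begin{equation}
\label{eq:klbound}
  P_0\log(p_0/p_{\tht,\eta})\le2|\tht|+2\eta^2\qquad(\tht\le0).
\end{equation}
Condition (i) then follows by taking $-\rho_n^2\le\tht\le0$ and
$\eta\le\rho_n$. For any $\ep_n\to0$ we have
$\Pi_H(\eta\le\ep_n\rho_n)=\exp(1-\ep_n^{-b}n\rho_n^2)$. So
Lemma~\ref{lem:transfer} gives
\begin{equation}
\label{eq:etalower}
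  \rho_n/\eta=O_Q(1),\qquad\text{and in particular}\qquad 1/(n\eta^2)=o_Q(1).
\end{equation}
To identify the limit, consider the log-likelihood for given $\eta$ as a
function of $h\in(-n,\Delta_n]$. We show that its derivative is at least $1/2$
with probability tending to one, and converges to $2$ uniformly on bounded sets
in $Q_n$-probability. By dominated convergence, the conditional posterior of
$h$ given $\eta$ is then within $o_Q(1)$ of $\NExp_{\Delta_n,2}$ in total
variation. Averaging over $\eta$ gives the assertion for the marginal
posterior.

\emph{First model.}
Let $X=Y$, $q_0(y)=e^{-y}$, and $q_\eta(y)=e^{-y}(1+e^{-|y|/\eta^2})$ for
$\eta>0$. Put
\[
  p_{\tht,\eta}(y)=\frac{q_\eta(y)}{c_\eta(\tht)}\,\1\{y\ge\tht\},\qquad
  c_\eta(\tht)=\int_\tht^\infty q_\eta(y)\,dy .
\]
The derivative of the log-likelihood in $h$ is $q_\eta(\tht)/c_\eta(\tht)$,
which lies in $[1/2,2]$. Hence $|\ell_{\tht,\eta,s}|\le2|s|$, and (iii) holds.
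Since $c_\eta(0)=1+\eta^2/(1+\eta^2)$,
\begin{equation}
\label{eq:logbound}
  |\log(p_{\tht,\eta}/p_0)(y)|\le e^{-y/\eta^2}+\eta^2+2|\tht|
  \qquad(y\ge\tht\vee0),
\end{equation}
which implies (\ref{eq:klbound}). The Lipschitz constant of $\log q_\eta$ is at
most $1+\eta^{-2}$. By (\ref{eq:etalower}), condition (ii) therefore holds at
any rate $\rho_n'=o(\rho_n)$.

Lemma~\ref{lem:functionals}, applied to fixed functions, shows that the
posterior is weakly consistent. The map $(\tht,\eta)\mapsto P_{\tht,\eta}$ is
continuous and injective on $[-1,1]\times[0,1]$, so $\eta=o_Q(1)$. With
(\ref{eq:etalower}), we find that $q_\eta(h/n)/c_\eta(h/n)\to2$ uniformly for
bounded $h$, as required.

We now check the hypotheses of \cite[Theorem~3.1]{KK}, in the numbering used
there. The likelihood ratio for fixed $\eta$ is
\[
  \bigl(c_\eta(0)/c_\eta(h/n)\bigr)^n\,\1\{h\le\Delta_n\}\le e^{2|h|}.
\]
As $c_\eta$ is continuously differentiable, the model is stochastically LAE for
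every $\eta$, with constant $q_\eta(0)/c_\eta(0)$. At $\eta_0=0$ this constant
equals $1$. The integrated likelihood is continuous for $h\le\Delta_n$, by
dominated convergence. The six numbered conditions hold for the following
reasons.
\begin{itemize}
\item[(i)] By (\ref{eq:logbound}), their neighbourhood $K_n(\rho_n,M)$ contains
$[0,\rho_n/3]$ for large $n$. This set has prior mass
$\exp(1-3^bn\rho_n^2)$.
\item[(ii)] As $q_\eta$ increases in $\eta$,
$\int_0^\infty|q_\eta-q_{\eta'}|\le|\eta^2-\eta'^2|$. The Hellinger covering
numbers are thus polynomial in $1/\rho_n$.
\item[(iii), (iv)] The log-Lipschitz condition of \cite[Lemma~4.2]{KK} holds
with the constant $2$.
\item[(v)] The Hellinger distance between $P_{h/n,\eta}$ and $P_{0,\eta}$ is
$O(n^{-1/2})=o(\rho_n)$, uniformly in $\eta$ and bounded $h$.
\item[(vi)] This follows from the limit just proved.
\end{itemize}
That theorem would give the limit $\NExp_{\Delta_n,1}$, whereas the limit is
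$\NExp_{\Delta_n,2}$. If an infinite-dimensional $H$ is desired, append an
independent coordinate to $X$. Let its law range over an infinite-dimensional
set of sufficiently small entropy, with an independent prior that has an atom
at the truth. The posterior for $\tht$ is unaffected, and the six conditions
persist.

\emph{Second model.}
Let $X=(Y,Y')$ with independent coordinates, where $Y-\tht$ is standard
exponential and $Y'\sim N(m_\eta(\tht),1)$. Here $m_0=0$ and, for $\eta>0$,
\[
  m_\eta(\tht)=\eta\,\zeta(\tht/\eta^2),\qquad \zeta(s)=1-\tfrac12\tanh(2s).
\]
Note that $1/2<\zeta<3/2$, $-1\le\zeta'<0$, $\zeta(0)=1$ and $\zeta'(0)=-1$.
For $\tht\le0$ the Kullback--Leibler divergence is $|\tht|+m_\eta(\tht)^2/2$,
so (\ref{eq:klbound}) holds. Condition (ii) holds because
$\omega_{\tht,\eta}(\delta)\le2\delta$. Since $|m_\eta'|\le1/\eta$, there is a
constant $C$, depending only on $t$, such that for $n\eta\ge1$,
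\[
  |\ell_{\tht,\eta,t/n}|\le\frac{C}{n\eta}\bigl(1+|Y'-m_\eta(\tht)|\bigr).
\]
For $\rho_n'=o(\rho_n)$, (\ref{eq:etalower}) now gives
\[
  P_{\tht,\eta}\psi\bigl(Mn\rho_n'^2\ell_{\tht,\eta,t/n}\bigr)
  =O_Q(\rho_n'^4/\eta^2)=o_Q(\rho_n'^2),
\]
which is (iii) at rate $\rho_n'$. The derivative of the log-likelihood in $h$
is
\[
  1-\zeta'(s)\bigl(\zeta(s)-\PP_nY'/\eta\bigr),\qquad s=h/(n\eta^2).
\]
By (\ref{eq:etalower}), $\PP_nY'/\eta=o_Q(1)$, and $s=o_Q(1)$ uniformly for
bounded $h$. The derivative is therefore at least $1$ with probability tending
to one, and converges to $2$ uniformly on bounded sets. \qed

\end{document}
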